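# A short proof that the univariate transform preserves the class prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Jain, White and Radivojac on learning from noisy positives and unlabeled data. The theorem says that any one-to-one function of the labeled-versus-unlabeled posterior preserves the class prior, together with three related mixing proportions. It also gives a formula for the true class posterior. The original proof reaches the class prior through an earlier preservation theorem and an identifiability theorem, and derives the posterior formula separately. We show that the posterior formula, which is an instance of Bayes' rule, already implies preservation by one change of variables. The argument treats all four proportions at once and shows that their preservation needs neither continuous inputs nor irreducible components.

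## 1 Introduction

In positive-unlabeled learning, one sample is drawn from the whole population and a second consists mostly of positives. A classifier trained to tell the two samples apart is called non-traditional (Elkan and Noto, 2008). Turning its output into a class posterior requires the class prior, and estimating the prior from densities is hard in high dimensions.

Jain et al. (2016b, Theorem 2) proved that the estimation can be moved to one dimension. Replacing each input by the score of an ideal non-traditional classifier leaves the prior unchanged, even if the score is uncalibrated and the positive labels are noisy. Their proof has three stages. A theorem of Jain et al. (2016a) is applied twice, to preserve the maximum proportion of each observed distribution in the other. An identifiability theorem is then applied before and after the transform, to pass to the hidden positive component. Finally, a separate calculation gives the posterior. Later work on clean positives shortened the first stage (Lin and Long, 2018; Ivanov, 2019), but did not treat a hidden positive component.

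In this work, we remove the first two stages. We begin with the posterior formula, which shows that the true posterior is a function of the score. Every distribution in the problem, observed or hidden, then has a density relative to the population that is a function of the score. An inequality between such densities is the same statement before and after the transform, and the maximum proportions are defined by these inequalities. The only result we cite in a proof is Lusin's theorem. It settles a measurability point that is immediate for monotone scores.

## 2 Problem formulation

Let $\mu_0\neq\mu_1$ be probability measures on a measurable space $\mathcal X$, describing the negative and the positive class. The unlabeled and the labeled data have distributions

$$
\mu=\alpha\mu_1+(1-\alpha)\mu_0,\qquad \nu=\beta\mu_1+(1-\beta)\mu_0,\qquad 0\le\alpha<\beta\le1. \tag{1}
$$

Here $\alpha$ is the class prior and $1-\beta$ is the fraction of wrong labels.

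For probability measures $\lambda$ and $\lambda'$, the *maximum proportion* $a_\lambda^{\lambda'}$ is the largest $a\in[0,1]$ such that $\lambda=a\lambda'+(1-a)\lambda''$ for some probability measure $\lambda''$. Since $\lambda-a\lambda'$ has total mass $1-a$, such a $\lambda''$ exists exactly when $\lambda-a\lambda'$ is a nonnegative measure. Thus

$$
a_\lambda^{\lambda'}=\max\{a\in[0,1]:\lambda-a\lambda'\ge0\}. \tag{2}
$$

The four proportions of interest are

$$
(\alpha^+,\beta^+,\alpha^*,\beta^*)=(a_\mu^\nu,\ a_\nu^\mu,\ a_\mu^{\mu_1},\ a_\nu^{\mu_1}).
$$

The first two involve only observed distributions. The last two involve the hidden component $\mu_1$.

## 3 Identifiability

The pair $(\mu,\nu)$ does not in general determine $\alpha$. The usual remedy is to require the components to be *mutually irreducible* (Scott et al., 2013), that is, to lie in

$$
\Pi^{\mathrm{res}}=\{(\mu_0,\mu_1):a_{\mu_0}^{\mu_1}=a_{\mu_1}^{\mu_0}=0\}.
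$$

The following known result (Scott et al., 2013; Jain et al., 2016b, Theorem 1) explains why $\alpha^*$ is the quantity to estimate. Our proof of the main theorem does not use it. For completeness, Appendix A gives a short proof.

**Theorem 1 (Identifiability).** *Let $\mu\ne\nu$ be probability measures.*

1. *Exactly one quadruple $(\alpha,\beta,\mu_0,\mu_1)$ with $(\mu_0,\mu_1)\in\Pi^{\mathrm{res}}$ satisfies Equation 1.*
2. *This quadruple has $(\alpha,\beta)=(\alpha^*,\beta^*)$ and is given by*

$$
\alpha=\frac{\alpha^+(1-\beta^+)}{1-\alpha^+\beta^+},\quad
\beta=\frac{1-\beta^+}{1-\alpha^+\beta^+},\quad
\mu_0=\frac{\mu-\alpha^+\nu}{1-\alpha^+},\quad
\mu_1=\frac{\nu-\beta^+\mu}{1-\beta^+}. \tag{3}
$$

## 4 Univariate transformation

We use the sampling model of Jain et al. (2016b). The class $Y\in\{0,1\}$ has $p(Y=1)=\alpha$, and the input $X$ has distribution $\mu_y$ given $Y=y$, so $X\sim\mu$. A selection variable $S$ records whether the input is unlabeled ($S=0$), labeled ($S=1$) or dropped ($S=2$). The probabilities $\pi_0=p(S=0)$ and $\pi_1=p(S=1)$ are positive, and

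$$
p(y\mid S=0)=p(y),\qquad p(Y=1\mid S=1)=\beta,\qquad p(x\mid s,y)=p(x\mid y). \tag{4}
$$

The non-traditional posterior is

$$
\tau_p(x)=p(S=1\mid x,\ S\in\{0,1\}).
$$

For a score $\tau:\mathcal X\to\mathbb R$ and a finite signed measure $\sigma$ on $\mathcal X$, write $\sigma_\tau(B)=\sigma(\tau^{-1}(B))$ for Borel sets $B\subseteq\mathbb R$. The transformed proportions are

$$
(\alpha_\tau^+,\beta_\tau^+,\alpha_\tau^*,\beta_\tau^*)=(a_{\mu_\tau}^{\nu_\tau},\ a_{\nu_\tau}^{\mu_\tau},\ a_{\mu_\tau}^{(\mu_1)_\tau},\ a_{\nu_\tau}^{(\mu_1)_\tau}).
$$

**Theorem 2 ($\alpha^*$-preserving transform).** *Let $H:[0,1]\to\mathbb R$ be one-to-one, and let $\tau=H\circ\tau_p$ be $\mu$-measurable. Suppose either that $\mathcal X$ is a Polish space, such as $\mathbb R^d$, or that $H$ is Borel.*

1. *For $\mu$-almost every $x$, we have $\tau_p(x)<1$ and*
$$
p(Y=1\mid x)=\frac{\alpha(1-\alpha)}{\beta-\alpha}\left(\frac{\pi_0}{\pi_1}\,\frac{\tau_p(x)}{1-\tau_p(x)}-\frac{1-\beta}{1-\alpha}\right). \tag{5}
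$$
2. *Any two mixtures $\lambda,\lambda'$ of $\mu_0$ and $\mu_1$ satisfy $a_{\lambda_\tau}^{\lambda'_\tau}=a_\lambda^{\lambda'}$. In particular,*
$$
(\alpha_\tau^+,\beta_\tau^+,\alpha_\tau^*,\beta_\tau^*)=(\alpha^+,\beta^+,\alpha^*,\beta^*).
$$
3. *If $(\mu_0,\mu_1)\in\Pi^{\mathrm{res}}$, then $(\alpha^*,\beta^*)=(\alpha,\beta)$. Hence Equation 5 holds with $\alpha^*,\beta^*$ in place of $\alpha,\beta$.*

Appendix B contains the complete proof.

This statement includes all of Theorem 2 of Jain et al. (2016b). Their inputs are continuous random vectors with densities, which is the case $\mathcal X=\mathbb R^d$. In that case we ask nothing of $H$ beyond injectivity and the measurability of $\tau$, which is needed to define the transformed distributions. The qualifier "almost every" reflects only that posteriors are defined up to null sets.

Statement 2 is somewhat stronger than the original. It covers discrete and mixed inputs, and it does not assume irreducibility. Applied to $\mu_0$ and $\mu_1$ themselves, it shows that the transformed components are mutually irreducible exactly when the original ones are. A proof that applies Theorem 1 to the transformed data needs this fact as an intermediate step, whereas here it is a special case.

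## 5 Related work

The preservation theorem is due to Jain et al. (2016a) for clean positives and to Jain et al. (2016b) for noisy positives. The latter is the only earlier proof of the full statement that we know.

Two later arguments for clean positives are closest to ours. Lin and Long (2018, Theorem 1) prove $\alpha_\tau^+=\alpha^+$ when $H$ is the identity. They too compare the nonnegativity of $\mu-a\nu$ before and after the transform. They prove the two implications separately, and for one of them they compute the score threshold beyond which the density is negative. Ivanov (2019, Lemma 1) argues that the score preserves the ratio of the two observed densities, and remarks that only the constancy of this ratio on level sets matters. That derivation uses densities for the scores and a substitution formula involving the gradient of the classifier. Our change of variables is a measure-theoretic form of Ivanov's observation, and it gives the equivalence of Lin and Long without thresholds or gradients. Either earlier argument, inserted into the original proof, replaces only its first stage and leaves the passage through identifiability in place.

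The individual tools used here are standard. That a statistic loses no information when all densities factor through it is classical sufficiency (Halmos and Savage, 1949); Tasche (2022) discusses sufficiency of the posterior in connection with class prior estimation. Relations between clean and corrupted posteriors appear in Elkan and Noto (2008), Menon et al. (2015) and Blanchard et al. (2016), and our proof of Equation 5 condenses the calculation of Jain et al. (2016b). Statement 3 of Theorem 2 goes back to Blanchard et al. (2010). Appendix A follows the geometric view of decontamination in Blanchard et al. (2016) and Katz-Samuels et al. (2019). Our contribution is to deduce preservation from the posterior formula, so that hidden and observed distributions are handled by the same step.

## 6 Conclusion

The univariate transform preserves the class prior because the true posterior is a function of the score. This yields the theorem of Jain et al. (2016b) without the earlier preservation theorem, without identifiability theory, and without expressing maximum proportions as infima of ratios. Like the original, the result concerns the exact score and does not bound the error incurred by estimating it.

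# Appendix

## A Identifiability proof

Nothing in this section is used in Appendix B.

**Proof of Theorem 1.** Put $\lambda_t=(1-t)\mu+t\nu$ for $t\in\mathbb R$. The set $\{t:\lambda_t\ge0\}$ is closed, convex and contains $[0,1]$. It is bounded because $\nu-\mu$ takes both signs, so it is an interval $[t_0,t_1]$.

For $s<t$ in this interval and $0\le a<1$,

$$
\lambda_s-a\lambda_t=(1-a)\,\lambda_{(s-at)/(1-a)}.
$$

The index on the right is at most $s$, so this measure is nonnegative exactly when the index is at least $t_0$. The value $a=1$ is not feasible in Equation 2, since $\lambda_s\ne\lambda_t$. Solving for $a$, and arguing symmetrically at $t_1$, gives

$$
a_{\lambda_s}^{\lambda_t}=\frac{s-t_0}{t-t_0},\qquad a_{\lambda_t}^{\lambda_s}=\frac{t_1-t}{t_1-s}. \tag{6}
$$

**Statement 1:** Equation 1 is equivalent to

$$
\mu_0=\frac{\beta\mu-\alpha\nu}{\beta-\alpha},\qquad \mu_1=\frac{(1-\alpha)\nu-(1-\beta)\mu}{\beta-\alpha}. \tag{7}
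$$

Its solutions are therefore exactly

$$
(\alpha,\beta,\mu_0,\mu_1)=\Big(\frac{-s}{t-s},\ \frac{1-s}{t-s},\ \lambda_s,\ \lambda_t\Big),\qquad t_0\le s\le0,\quad 1\le t\le t_1.
$$

By Equation 6, the components lie in $\Pi^{\mathrm{res}}$ if and only if $(s,t)=(t_0,t_1)$.

**Statement 2:** For this solution, Equation 6 gives $a_\mu^{\mu_1}=\alpha$ and $a_\nu^{\mu_1}=\beta$. (If $t_1=1$, the second equality holds directly, since $\nu=\mu_1$ and $\beta=1$.) It also gives

$$
\alpha^+=\frac{-t_0}{1-t_0}=\frac\alpha\beta,\qquad \beta^+=\frac{t_1-1}{t_1}=\frac{1-\beta}{1-\alpha}.
$$

Solving for $\alpha,\beta$ and substituting in Equation 7 yields Equation 3. ∎

## B Proofs for the univariate transform

Since $H$ is one-to-one, $\tau_p=H^{-1}\circ\tau$. The lemma below only checks that $H^{-1}$ may be taken measurable. For monotone $H$ it can be skipped, because $H^{-1}$ then extends to a monotone function on $\mathbb R$.

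We use Lusin's theorem (Kechris, 1995, Theorem 17.12): if $\mu$ is a Borel probability measure on a Polish space and $F$ is a $\mu$-measurable map into $\mathbb R^2$, then for every $\epsilon>0$ there is a compact set $K$ with $\mu(K)>1-\epsilon$ such that $F|_K$ is continuous.

**Lemma B.1.** *Under the hypotheses of Theorem 2, $\tau_p=G\circ\tau$ holds $\mu$-almost everywhere for some Borel function $G:\mathbb R\to[0,1]$.*

**Proof:** Let $\mathcal X$ be Polish. Choose compact sets $K_n$ with $\mu(K_n)\to1$ such that $(\tau,\tau_p)|_{K_n}$ is continuous. For every closed $C\subseteq[0,1]$, the set

$$
\{t\in\tau(K_n):H^{-1}(t)\in C\}=\tau\big(K_n\cap\tau_p^{-1}(C)\big)
$$

is compact. So $H^{-1}$ is continuous on each compact set $\tau(K_n)$. Take $G=H^{-1}$ on $\bigcup_n\tau(K_n)$ and $G=0$ elsewhere.

If instead $H$ is Borel, apply the same argument on $[0,1]$, with the distribution of $\tau_p(X)$ in place of $\mu$ and $(H,\mathrm{id})$ in place of $(\tau,\tau_p)$. ∎

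**Proof of Theorem 2.** Write $\eta(x)=p(Y=1\mid x)$. Equalities between functions on $\mathcal X$ hold $\mu$-almost everywhere.

**Statement 1:** We have $0<\beta\pi_1\le\alpha<1$, because $\beta\pi_1=p(Y=1,S=1)$. Bayes' rule and Equation 1 give

$$
\frac{d\mu_1}{d\mu}=\frac\eta\alpha,\qquad
\frac{d\mu_0}{d\mu}=\frac{1-\eta}{1-\alpha},\qquad
r:=\frac{d\nu}{d\mu}=\frac{1-\beta}{1-\alpha}+\frac{\beta-\alpha}{\alpha(1-\alpha)}\,\eta. \tag{8}
$$

By Equation 4, the distribution of $X$ given $S=s$ is $\sum_y p(y\mid S=s)\,\mu_y$. This is $\mu$ for $s=0$ and $\nu$ for $s=1$. So Bayes' rule also gives

$$
\tau_p=\frac{\pi_1r}{\pi_0+\pi_1r}<1,\qquad\text{that is,}\qquad r=\frac{\pi_0}{\pi_1}\,\frac{\tau_p}{1-\tau_p}.
$$

Equating the two expressions for $r$ gives Equation 5.

**Statement 2:** By Equation 5 and Lemma B.1, $\eta$ is a Borel function of $\tau$. Fix $a\in[0,1]$ and let $\sigma=\lambda-a\lambda'$. This is a linear combination of $\mu_0$ and $\mu_1$, so by Equation 8 its density with respect to $\mu$ is affine in $\eta$. The density therefore equals $w\circ\tau$ for some Borel function $w$. For every Borel set $B$,

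$$
\sigma_\tau(B)=\int_{\tau^{-1}(B)}w\circ\tau\,d\mu=\int_Bw\,d\mu_\tau,
$$

so $\sigma_\tau$ has density $w$ with respect to $\mu_\tau$. Hence

$$
\sigma\ge0\iff w(\tau(X))\ge0\ \text{almost surely}\iff\sigma_\tau\ge0.
$$

Since $\sigma_\tau=\lambda_\tau-a\lambda'_\tau$, the maxima in Equation 2 that define $a_\lambda^{\lambda'}$ and $a_{\lambda_\tau}^{\lambda'_\tau}$ range over the same set. The four proportions are the cases $(\lambda,\lambda')=(\mu,\nu)$, $(\nu,\mu)$, $(\mu,\mu_1)$ and $(\nu,\mu_1)$.

**Statement 3:** Let $\lambda=\gamma\mu_1+(1-\gamma)\mu_0$ with $\gamma\in\{\alpha,\beta\}$. Clearly $\lambda\ge\gamma\mu_1$. If $\lambda\ge a\mu_1$ for some $a\in(\gamma,1]$, then $\mu_0\ge(1-\gamma)\mu_0\ge(a-\gamma)\mu_1$, which contradicts $a_{\mu_0}^{\mu_1}=0$. Thus $a_\lambda^{\mu_1}=\gamma$, and so $(\alpha^*,\beta^*)=(\alpha,\beta)$. ∎
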